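\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\bf An incrementally passive phase-locked loop for global synchronization of current-controlled converters in weak grids}
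\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider any number of grid-following converters with constant current set-points, connected to a voltage source through a weak linear network, and ask whether their phase-locked loops (PLLs) can lock from every initial condition. We show that the synchronous reference frame (SRF) PLL, with a soft limit on its integrator, is the boundary motion of a passive linear oscillator confined to two unit discs. Letting the state enter the discs gives a decentralized PLL that is incrementally passive from voltage to synchronizing phasor, for all gains. For an inductive network, ideal current loops and generation at unity power factor, this PLL synchronizes globally and exponentially whenever the load flow is solvable. It suffices that the damping ratios exceed $1/2$, that the frequency offset is below $K_I/K_P$, and that the proportional gains obey a bound that one converter already needs for local stability. We then allow losses, reactive currents and stable linear time-invariant network and current-loop dynamics. Under more restrictive, explicit bounds on the gains and the frequency offset, global synchronization holds for every multi-infeed short-circuit ratio above one if the $R/X$ ratio and the power factor are uniform and there are no shunts. This threshold is sharp. For general reciprocal networks, a ratio above two suffices.
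\end{abstract}

\section{Introduction}
Most wind and solar plants feed the grid through voltage source converters (VSCs) that orient their current with a phase-locked loop (PLL). If the grid is stiff, the PLL sees an exogenous sinusoid and locks from almost every initial condition~\cite{rantzer}. If the short-circuit ratio (SCR) is low, the measured voltage depends on the currents of all nearby converters. The PLLs then form a nonlinear network, and they may fail to lock after a large disturbance even though an operating point exists~\cite{wu,he}.

Zonetti, Gomis-Bellmunt, Prieto-Araujo and Cheah-Ma\~ne~\cite{source} derived the synchronous reference frame (SRF) and arctangent (ATAN) PLLs, and generalizations of both, from passivity. They assumed a high SCR and an instantaneous current loop, and proposed removing these two assumptions as the next step. For one converter, an almost globally stable adaptive PLL was obtained in~\cite{adaptive}, assuming a known grid impedance and persistency of excitation. Regions of attraction of the conventional PLL in a weak grid are estimated in~\cite{mansour}. For several converters, the certificates we know are regional or local. Invariant ellipsoids for first-order PLLs on a static network are constructed in~\cite{qu}, where the cosine-type coupling between PLLs is identified as an obstacle to energy functions, and local compositional conditions are given in~\cite{ru}. Global and almost global network results are available for grid-\emph{forming} controls~\cite{colombino,gross,miller}. We are not aware of a published counterpart for PLL-based converters.

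In this paper we obtain one. We keep the chordal storage function of~\cite{source} but use a different port, from the measured voltage to the phasor that orients the current. This is the port through which a PLL interacts with a weak grid. No PLL whose phasor moves on the unit circle at locally bounded speed is passive at this port. However, the SRF-PLL can be written in terms of two unit phasors, and the obstruction disappears when these are allowed to enter the unit disc. We call the result the \emph{disc-PLL}. It uses only the local voltage and contains no model of the grid. For constant current set-points, and a grid frequency within a range fixed by the gains, we prove the following.
\begin{itemize}
\item On an inductive network with ideal current loops and generation at unity power factor, solvability of the load flow implies global exponential synchronization, under mild gain conditions and with no lower bound on the SCR (Corollary~\ref{cor:lossless}).
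\item For arbitrary stable linear time-invariant network and current-loop dynamics, a matrix inequality at the grid frequency and an explicit gain bound imply global synchronization (Theorem~\ref{thm:main}).
\item One explicit tuning meets these conditions for all uniform networks with a given lower bound $\mathrm{SCR}>1$ and a given bound on their dynamics, whatever their size and topology. For general reciprocal networks the same holds with $\mathrm{SCR}>2$ (Theorem~\ref{thm:scr}).
\end{itemize}
In these results each disc-PLL returns to the circle in finite time, and from then on it is an SRF-PLL with a soft integrator limit. The global statements concern the disc-PLL. For the unmodified SRF-PLL we obtain an exact Lyapunov function on inductive networks, valid in a region (Remark~\ref{rem:srf}).

Several ingredients are known. Constraining a passive system to a convex set preserves incremental passivity~\cite{camlibel,singh}; PLLs with amplitude states are classical~\cite{karimi}; and the proof of Theorem~\ref{thm:main} uses a multiplier of Popov type~\cite{khalil}. Our contribution is the identification of the proportional-integral PLL with a constrained passive system, and the network theorems that follow from it.

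Section~\ref{sec:setup} states the problem. Section~\ref{sec:srf} examines the SRF-PLL and Section~\ref{sec:disc} introduces the disc-PLL. Global synchronization is proved in Section~\ref{sec:global} and expressed in terms of grid strength in Section~\ref{sec:weak}. Section~\ref{sec:rocof} treats a varying frequency, Section~\ref{sec:example} gives numerical tunings, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation.} Three-phase signals are represented by complex space vectors, and $j^2=-1$. For $w,w'\in\C$ we write $w\cdot w':=\re(\bar ww')$. The closed unit disc is $\D$. Its normal cone is $\Nc(u)=\{0\}$ if $|u|<1$ and $\Nc(u)=\{su:s\ge0\}$ if $|u|=1$; on vectors, $\Nc$ acts componentwise. For weights $p_k>0$ fixed below, $\ip{w}{w'}:=\sum_kp_k\,w_k\cdot w'_k$ on $\C^N$, and likewise on $\C^N\times\C^N$. The associated vector and operator norms are denoted by $\|\cdot\|$. A converter parameter written without its index, such as $p$, stands for the corresponding diagonal matrix.

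\section{Problem setup}\label{sec:setup}
There are $N$ converters. The PLL of converter $k$ measures the terminal voltage $v_k\in\C$ and produces a phasor $u_k\in\C$. A conventional PLL with angle estimate $\hat\theta_k$ produces $u_k=e^{j\hat\theta_k}$.

\begin{assumption}\label{ass:1}
The reference for the current injected by converter $k$ is $c_ku_k$, where $c_k\in\C\setminus\{0\}$ is constant. We set $p_k:=|c_k|$.
\end{assumption}

\begin{assumption}\label{ass:2}
The network and the current loops form a stable linear system
\begin{equation}\label{eq:plant}
v=e^{j\omega t}v^0+H_0u+H_1\dot u+F\xi,\qquad \dot\xi=A\xi+Bu,
\end{equation}
with constant complex matrices and $A$ Hurwitz. Here $\omega>0$ is the grid frequency and $v^0\in\C^N$ collects the no-load voltages.
\end{assumption}

No time-scale separation is built into \eqref{eq:plant}. The state $\xi$, which may be absent, can describe lines, filters, impedance loads and linear stationary-frame current controllers of finite bandwidth. The term $H_1\dot u$ appears when an ideal current loop drives an inductor. Outer power and voltage loops and modulation limits are not modelled. An important special case is
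\begin{equation}\label{eq:RL}
v=e^{j\omega t}v^0+Ri+L\frac{di}{dt},\qquad i=cu,
\end{equation}
with $R,L$ real, symmetric and positive semidefinite. This is the exact model of ideal current loops on a network of $RL$ lines that is radial or has a uniform $R/X$ ratio.

Let $H(s):=H_0+sH_1+F(sI-A)^{-1}B$. Apart from $v^0$, our conditions involve the plant only through
\begin{equation}\label{eq:Hd}
H:=H(j\omega),\qquad d:=\sup_{s\in j\R}\|\Delta(s)\|,\qquad\text{where }\Delta(s):=\frac{H(s+j\omega)-H}{s}.
\end{equation}
The function $\Delta$ is proper and stable, so $d<\infty$. For a quasi-static network $d=0$, and for \eqref{eq:RL} we have $d=\|Lc\|$.

An \emph{operating point} is a solution of the load flow equations
\begin{equation}\label{eq:loadflow}
v^\star=v^0+Hu^\star,\qquad v_k^\star=r_ku_k^\star,\quad |u_k^\star|=1,\quad r_k>0.
\end{equation}
These say that every PLL is aligned with its own terminal voltage, whose amplitude is $r_k$.

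\begin{problem}\label{prob}
Design a PLL that uses only $v_k$ and the nominal frequency $\omega_0$, such that $e^{-j\omega t}u(t)$ converges to an operating point from every initial condition of the plant and of the PLLs.
\end{problem}

\section{SRF-PLL}\label{sec:srf}
We drop the index $k$ and write $u=e^{j\hat\theta}$ and $v=(v_d+jv_q)u$. (The $q$ axis has the opposite sign in~\cite{source}.) The SRF-PLL is
\begin{equation}\label{eq:srf}
\dot{\hat\theta}=K_Pv_q+\hat\omega,\qquad\dot{\hat\omega}=K_Iv_q,
\end{equation}
with $K_P,K_I>0$. Throughout the paper,
\[
\tau:=1/K_P,\qquad a:=K_I/K_P^2,\qquad\kappa:=K_I/K_P=a/\tau .
\]
It is well known that \eqref{eq:srf} does not solve Problem~\ref{prob}. Take \eqref{eq:RL} with $N=1$, $R=0$, $c=p$, $v^0=E>0$ and $0<K_PLp<1$. Then
\[
(1-K_PLp)\,\dot{\hat\omega}=K_I\big(Lp\,\hat\omega-E\sin(\hat\theta-\omega t)\big),
\]
so $\hat\omega\to\infty$ whenever $\hat\omega(0)>E/(Lp)$. Nevertheless, the SRF-PLL is passive from $v$ to $u$ on a large region.

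\begin{proposition}\label{prop:identity}
Let $u^\star=e^{j(\omega t+\phi)}$ and $v^\star=ru^\star$, with $r>0$. Define $\delta:=\hat\theta-\omega t-\phi$, $\psi:=(\hat\omega-\omega)/\kappa$, $z:=e^{j(\hat\theta-\psi)}$ and
\[
\Hc:=\tfrac{\tau}{2}\big(|u-u^\star|^2+|z-u^\star|^2\big).
\]
Along \eqref{eq:srf}, as long as $|\psi|\le\pi$,
\begin{equation}\label{eq:identity}
\dot\Hc=(u-u^\star)\cdot(v-v^\star)-\tfrac12(v_d+r-q)|u-u^\star|^2-\tfrac12q\,|z-u^\star|^2,
\end{equation}
where $q:=a\psi\cot(\psi/2)\in[0,2a]$, with $q:=2a$ at $\psi=0$.
\end{proposition}

\begin{proof}
We have $\Hc=\tau(2-\cos\delta-\cos(\delta-\psi))$, $\dot\delta=K_Pv_q+\kappa\psi$ and $\dot\delta-\dot\psi=\kappa\psi$. By the sum-to-product formulas,
\[
\dot\Hc=v_q\sin\delta+a\psi\big(\sin\delta+\sin(\delta-\psi)\big)=v_q\sin\delta+q\big(\cos(\delta-\psi)-\cos\delta\big).
\]
It remains to substitute $(u-u^\star)\cdot(v-v^\star)=v_q\sin\delta+(v_d+r)(1-\cos\delta)$.
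\end{proof}

The dissipation in \eqref{eq:identity} changes sign when $v_d$ is very negative. Neither a frequency limiter nor a different phase detector can repair this.

\begin{proposition}\label{prop:nogo}
Consider a causal estimator with output $u=e^{j\hat\theta}$ and a fixed initial state. Suppose that $\dot{\hat\theta}$ is bounded on bounded time intervals, uniformly over inputs $v$ with a given bound. Then, for any $r>0$, there is a bounded input for which $\int_0^t(u-u^\star)\cdot(v-ru^\star)\,ds$ is unbounded below for at least one of the two signals $u^\star=\pm e^{j\omega t}$.
\end{proposition}

\begin{proof}
The two integrands add up to $2(u\cdot v+r)$. Let $t_0=0$ and apply $v=-4r\,u(t_i)$ until the first time $t_{i+1}\le\infty$ at which $|\hat\theta-\hat\theta(t_i)|=\pi/3$. By hypothesis these times do not accumulate. Then $u\cdot v\le-2r$ at all times, so the two integrals add up to at most $-2rt$.
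\end{proof}

This covers the generalized SRF- and ATAN-PLLs of~\cite{source} with a locally bounded proportional nonlinearity. To obtain global passivity, we let the output leave the circle.

\section{Disc-PLL}\label{sec:disc}
Proposition~\ref{prop:identity} suggests taking the phasors $u$ and $z$ as the state. The \emph{disc-PLL} has state $(u,z)\in\D^2$ and dynamics
\begin{equation}\label{eq:disc}
\begin{aligned}
\tau(\dot u-j\omega_0u)&=v-gu-az-n,&\qquad n&\in\Nc(u),\\
\tau(\dot z-j\omega_0z)&=au-hz-m,&m&\in\Nc(z),
\end{aligned}
\end{equation}
with frequency estimate $\hat\omega:=\omega_0+\kappa\im(u\bar z)$. The constants $g,h\ge0$ are optional leakages; the basic design has $g=h=0$. The reactions $n,m$ only keep the state in $\D^2$, so \eqref{eq:disc} consists of two complex integrators with circular limiters. In particular, the current reference $cu$ never exceeds its set-point in magnitude. A solution is a locally absolutely continuous function with values in $\D^2$ that satisfies \eqref{eq:disc} almost everywhere. Differential relations are always understood in this sense.

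\begin{proposition}\label{prop:boundary}
Suppose that $u=e^{j\hat\theta}$ and $z=e^{j(\hat\theta-\psi)}$ on a time interval. Then \eqref{eq:disc} holds there if and only if
\begin{equation}\label{eq:boundary}
\dot{\hat\theta}=K_Pv_q+\omega_0+\kappa\sin\psi,\qquad\dot\psi=K_Pv_q,\qquad h\le a\cos\psi\le v_d-g.
\end{equation}
In that case
\begin{equation}\label{eq:soft}
\dot{\hat\theta}=K_Pv_q+\hat\omega,\qquad\dot{\hat\omega}=K_I\sqrt{1-(\hat\omega-\omega_0)^2/\kappa^2}\;v_q .
\end{equation}
\end{proposition}

\begin{proof}
Divide the two equations in \eqref{eq:disc} by $u$ and $z$, respectively. The imaginary parts give $\tau(\dot{\hat\theta}-\omega_0)=v_q+a\sin\psi$ and $\tau(\dot{\hat\theta}-\dot\psi-\omega_0)=a\sin\psi$. The real parts give $n/u=v_d-g-a\cos\psi$ and $m/z=a\cos\psi-h$, which must be nonnegative. Finally, $\hat\omega=\omega_0+\kappa\sin\psi$ and $\cos\psi\ge0$.
\end{proof}

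Equation \eqref{eq:soft} is the SRF-PLL with its frequency estimate softly limited to $\omega_0\pm\kappa$. The leakages do not appear in it, and at nominal frequency it has the same linearization as \eqref{eq:srf}.

We shall use two properties of the disc. If $n\in\Nc(u)$ and $n^\star\in\Nc(u^\star)$, then
\begin{equation}\label{eq:sector}
n\cdot(u-u^\star)\ge0,\qquad-n^\star\cdot(u-u^\star)\ge\tfrac12|n^\star|\,|u-u^\star|^2 .
\end{equation}
The second inequality holds because $|u-u^\star|^2\le2(1-u\cdot u^\star)$ when $|u|\le|u^\star|=1$, and the first follows by symmetry. Moreover, along any solution,
\begin{equation}\label{eq:nowork}
n\cdot\dot u=0,\qquad m\cdot\dot z=0,
\end{equation}
since $|u|^2$ is at its maximum whenever $n\ne0$, and similarly for $z$.

\begin{proposition}\label{prop:passive}
The disc-PLL is incrementally passive from $v$ to $u$, for all gains. More precisely, take two solutions, mark the second with a star, and denote differences by a tilde. Then $\Hc:=\frac\tau2(|\tilde u|^2+|\tilde z|^2)$ satisfies
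\begin{equation}\label{eq:passive}
\dot\Hc\le\tilde u\cdot\tilde v-\lambda|\tilde u|^2-\mu|\tilde z|^2,\qquad\lambda:=g+\tfrac12|n^\star|,\quad\mu:=h+\tfrac12|m^\star| .
\end{equation}
\end{proposition}

\begin{proof}
The terms in $\omega_0$ vanish and those in $a$ cancel, which leaves
\begin{equation}\label{eq:balance}
\dot\Hc=\tilde u\cdot\tilde v-g|\tilde u|^2-h|\tilde z|^2-\tilde u\cdot\tilde n-\tilde z\cdot\tilde m .
\end{equation}
Now apply \eqref{eq:sector}.
\end{proof}

A locked PLL presses against the boundary of the discs, so that $\lambda,\mu>0$ even without leakage. Thus the curvature of the disc provides dissipation over the whole state space.

\section{Global synchronization}\label{sec:global}
Connect $N$ disc-PLLs, possibly with different gains, to \eqref{eq:plant}. From now on all signals are multiplied by $e^{-j\omega t}$ and keep their names. Relations \eqref{eq:sector}--\eqref{eq:balance} are unaffected. Set $b_k:=\tau_k(\omega-\omega_0)$, $A_\omega:=A-j\omega I$ and $\zeta:=\xi+A_\omega^{-1}Bu$. The closed loop is
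\begin{equation}\label{eq:loop}
\begin{aligned}
\tau\dot u&=v-(g+jb)u-az-n,&\qquad v&=v^0+Hu+y,\\
\tau\dot z&=au-(h+jb)z-m,&y&=F\zeta+H_1\dot u,\qquad\dot\zeta=A_\omega\zeta+A_\omega^{-1}B\dot u .
\end{aligned}
\end{equation}
By the resolvent identity, the transfer function from $\dot u$ to $y$ is $\Delta$. With $x:=(u,z)$ and $\nu:=(n,m)$, we can also write
\begin{equation}\label{eq:compact}
M\dot x=f(x,\xi)-\nu,\quad\nu\in\Nc(x),\qquad\dot\xi=A_\omega\xi+Bu,\qquad M:=\diag(\tau-H_1,\tau),
\end{equation}
where $f$ is affine.

At an equilibrium $\zeta=0$, so we identify equilibria with their component $x^\star$. \emph{An equilibrium always exists.} Indeed, if $\Pi$ is the projection onto $\D^{2N}$, the equilibria are the fixed points of $x\mapsto\Pi(x+f(x,-A_\omega^{-1}Bu))$, and Brouwer's theorem applies.

Now suppose that an operating point \eqref{eq:loadflow} satisfies, for all $k$,
\begin{equation}\label{eq:lock}
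|\omega-\omega_0|<\kappa_k,\qquad h_k<\alpha_k<r_k-g_k,\qquad\text{where }\alpha_k:=\sqrt{a_k^2-b_k^2}.
\end{equation}
The first inequality means $|b_k|<a_k$. Substitution in \eqref{eq:loop} shows that $u^\star$ and the unit phasors $z_k^\star:=(\alpha_k-jb_k)u_k^\star/a_k$ form an equilibrium, with
\[
n_k^\star=(r_k-g_k-\alpha_k)u_k^\star,\qquad m_k^\star=(\alpha_k-h_k)z_k^\star,\qquad\hat\omega_k=\omega .
\]
We call such an equilibrium \emph{locked}. Its dissipation coefficients in \eqref{eq:passive} are
\begin{equation}\label{eq:lambda}
\lambda_k=\tfrac12(r_k+g_k-\alpha_k)>0,\qquad\mu_k=\tfrac12(h_k+\alpha_k)>0 .
\end{equation}

\begin{lemma}\label{lem:basic}
Suppose that $\ip{w}{(\tau-H_1)w}>0$ for all $w\ne0$.
\begin{enumerate}
\item[(i)] From every $x(0)\in\D^{2N}$ and every $\xi(0)$ there is a solution on $[0,\infty)$.
\item[(ii)] If a solution converges to a locked equilibrium, then after a finite time $|u_k|=|z_k|=1$ for all $k$, and each PLL obeys \eqref{eq:soft}. Moreover $v\to v^\star$.
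\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\epsilon_0>0$ with $\ip{x}{Mx}\ge\epsilon_0\|x\|^2$ for all $x$.

(i) We use the standard penalization argument~\cite{brezis}. For $s>0$, replace $\nu$ in \eqref{eq:compact} by $\nu_s:=(x-\Pi x)/s$, the gradient of $\Phi_s(x):=\|x-\Pi x\|^2/(2s)$. The resulting equation is globally Lipschitz. Its solution satisfies
\[
\epsilon_0\|\dot x_s\|^2+\frac{d}{dt}\Phi_s(x_s)\le\ip{\dot x_s}{f(x_s,\xi_s)},\qquad\Phi_s(x(0))=0 .
\]
Since $f$ is affine, Young's and Gronwall's inequalities bound $x_s$, $\xi_s$, $\Phi_s(x_s)$ and the $L^2$ norm of $\dot x_s$ on $[0,1]$, uniformly in $s$. Hence $\nu_s$ is bounded in $L^2$. Along a sequence $s\to0$, $(x_s,\xi_s)$ converges uniformly and $(\dot x_s,\nu_s)$ converges weakly. The limit $x$ takes values in $\D^{2N}$ and satisfies the equalities in \eqref{eq:compact}. For every measurable $w:[0,1]\to\D^{2N}$, the inequality $\int_0^1\ip{\nu_s}{x_s-w}\,dt\ge0$ passes to the limit, so $\nu\in\Nc(x)$ almost everywhere. Repeat on successive intervals.

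(ii) At a locked equilibrium $\nu^\star=\Lambda x^\star$, with $\Lambda$ diagonal and positive. Therefore $M\dot x=\Lambda x-\nu+o(1)$ as $t\to\infty$. Let $\Gamma:=\frac12(\ip{x^\star}{\Lambda x^\star}-\ip{x}{\Lambda x})\ge0$. This vanishes exactly when all components of $x$ have modulus one. By \eqref{eq:nowork},
\begin{equation}\label{eq:Gamma}
\dot\Gamma=-\ip{\dot x}{\Lambda x}\le-\epsilon_0\|\dot x\|^2+o(1)\|\dot x\| .
\end{equation}
If $\Gamma>0$, some component of $\nu$ is zero. For large $t$ the same component of $M\dot x$ is then bounded away from zero, and so is $\|\dot x\|$. Thus, for large $t$, $\dot\Gamma$ is below a fixed negative number whenever $\Gamma>0$. So $\Gamma$ reaches zero and stays there, and Proposition~\ref{prop:boundary} applies. Then \eqref{eq:Gamma} gives $\dot x\to0$, hence $y\to0$.
\end{proof}

We do not need uniqueness of solutions, since the estimates below hold for all of them. We can now state the main result.

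\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $x^\star$ be an equilibrium of \eqref{eq:loop} with $\mu_k>0$ for all $k$. Suppose that, for some $\varepsilon>0$,
\begin{equation}\label{eq:margin}
\ip{w}{Hw}\le\ip{w}{\lambda w}-\varepsilon\|w\|^2\qquad\text{for all }w\in\C^N .
\end{equation}
Let $K:=\max_kK_{Pk}$, $\ell:=\|H-g-jb\|$ and $\chi:=\max_ka_k^2/\mu_k$, and suppose that
\begin{equation}\label{eq:gain}
Kd<1,\qquad\ell\vartheta+\tfrac12\chi\vartheta^2<\varepsilon,\qquad\text{where }\vartheta:=\frac{Kd}{1-Kd}.
\end{equation}
Then the conclusions of Lemma~\ref{lem:basic} hold, $x^\star$ is globally asymptotically stable, and convergence is exponential: there are $C,\sigma>0$ such that $\varrho:=\|x-x^\star\|+|\zeta|$ satisfies
\[
\varrho(t)^2\le Ce^{-\sigma t}\big(\varrho(0)+\varrho(0)^2\big)
\]
along every solution. If $x^\star$ is locked, Problem~\ref{prob} is solved.
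\end{theorem}

\begin{proof}
Since $\|H_1\|\le d<1/K$, Lemma~\ref{lem:basic} applies. Increase $d$ slightly, preserving \eqref{eq:gain}, so that it strictly exceeds the supremum in \eqref{eq:Hd}. Tildes denote deviations from the equilibrium. We combine three storage functions.

\emph{Step 1: the PLLs.} Let
\[
\Hc:=\tfrac12\ip{\tilde u}{\tau\tilde u}+\tfrac12\ip{\tilde z}{\tau\tilde z},\qquad U:=-\ip{n^\star}{\tilde u},\qquad U_0:=\ip{\tilde u}{(\lambda-g)\tilde u},\qquad Y:=\ip{\tilde z}{\mu\tilde z}^{1/2}.
\]
By \eqref{eq:sector}, $\ip{\tilde u}{\tilde n}\ge U\ge U_0\ge0$. Sum \eqref{eq:balance} with weights $p_k$, and use $\tilde v=H\tilde u+y$ and \eqref{eq:margin}. This gives
\begin{equation}\label{eq:step1}
\dot\Hc\le-\varepsilon\|\tilde u\|^2-Y^2-(U-U_0)+\|\tilde u\|\,\|y\| .
\end{equation}

\emph{Step 2: the plant.} The system from $\dot u$ to $y$ has a Hurwitz state matrix and $L^2$ gain less than $d$. By the strict bounded real lemma~\cite{boyd}, there are a positive definite quadratic form $S(\zeta)$ and $\sigma_0>0$ such that
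\begin{equation}\label{eq:step2}
\dot S\le-\sigma_0S+d^2\|\dot u\|^2-\|y\|^2 .
\end{equation}
If $\zeta$ is absent, this holds with $S=0$.

\emph{Step 3: the speed of the PLLs.} By \eqref{eq:nowork}, $\dot U=\ip{\dot u}{\tilde n}$. By \eqref{eq:loop},
\[
\tilde n=-\tau\dot u+(H-g-jb)\tilde u-a\tilde z+y .
\]
Put $Q:=\ell\|\tilde u\|+\sqrt\chi\,Y$ and note that $1/K-d=d/\vartheta$. Young's inequality gives
\[
\dot U\le-\frac1K\|\dot u\|^2+\|\dot u\|\big(Q+\|y\|\big)\le-\frac1{2K}\|\dot u\|^2+\frac{\vartheta}{2d}Q^2+\frac1{2d}\|y\|^2 .
\]
Together with \eqref{eq:step2}, this shows that $G:=d\,U+S/(2Kd)$ satisfies
\begin{equation}\label{eq:step3}
\dot G\le\frac\vartheta2Q^2-\frac1{2\vartheta}\|y\|^2-\frac{\sigma_0}{2Kd}S .
\end{equation}

\emph{Step 4: the Lyapunov function.} Let $\ell_1:=\ell+\chi\vartheta>0$ and $\mathcal W:=\Hc+G/\ell_1$. By the Young and Cauchy--Schwarz inequalities,
\[
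\|\tilde u\|\,\|y\|\le\frac{\vartheta\ell_1}{2}\|\tilde u\|^2+\frac{\|y\|^2}{2\vartheta\ell_1},\qquad Q^2\le\ell_1\Big(\ell\|\tilde u\|^2+\frac{Y^2}{\vartheta}\Big).
\]
Adding \eqref{eq:step1} and $1/\ell_1$ times \eqref{eq:step3}, we obtain
\[
\dot{\mathcal W}\le-\big(\varepsilon-\ell\vartheta-\tfrac12\chi\vartheta^2\big)\|\tilde u\|^2-\tfrac12Y^2-(U-U_0)-\frac{\sigma_0}{2Kd\,\ell_1}S .
\]
Both $\Hc$ and $U_0$ are bounded by a multiple of $\|\tilde u\|^2+Y^2$. Hence $\dot{\mathcal W}\le-\sigma\mathcal W$ for some $\sigma>0$. Finally, $\mathcal W$ lies between positive multiples of $\varrho^2$ and $\varrho+\varrho^2$.
\end{proof}

For a quasi-static network, \eqref{eq:gain} holds for all gains. In general it limits $K$, and therefore also the admissible frequency offset $\kappa_k=a_kK_{Pk}$. At unity power factor, the inductances in \eqref{eq:RL} can be absorbed exactly into the storage function, and a much weaker condition suffices.

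\begin{theorem}\label{thm:RL}
Consider \eqref{eq:RL} with $c_k=p_k>0$, and suppose that
\begin{equation}\label{eq:mass}
\text{the spectral radius of }\diag(K_{Pk})\,Lp\text{ is less than one.}
\end{equation}
Let $x^\star$ be an equilibrium that satisfies \eqref{eq:margin} and has $\mu_k>0$ for all $k$. Then the conclusions of Lemma~\ref{lem:basic} hold, $\|x\|_M:=\ip{x}{Mx}^{1/2}$ is a norm, and every solution satisfies
\begin{equation}\label{eq:rate}
\|x(t)-x^\star\|_M\le e^{-\sigma t}\|x(0)-x^\star\|_M,\qquad\sigma:=\min_k\big(K_{Pk}\min\{\varepsilon,\mu_k\}\big).
\end{equation}
\end{theorem}

\begin{proof}
Here $H_1=Lp$ is self-adjoint and positive semidefinite for $\ip{\cdot}{\cdot}$, and \eqref{eq:mass} says that $\tau-Lp$ is positive definite. So $M$ is self-adjoint and $0<M\le\diag(\tau,\tau)$. The closed loop reads
\begin{equation}\label{eq:f0}
M(\dot x+j\omega x)=f_0(x)-\nu,\qquad f_0(x):=\big(v^0+(Rp-g+j\omega_0\tau)u-az,\;au+(j\omega_0\tau-h)z\big).
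\end{equation}
We have $\ip{w}{Rpw}=\ip{w}{Hw}$. Thus \eqref{eq:sector} and \eqref{eq:margin} give, for all $x\in\D^{2N}$ and $\nu\in\Nc(x)$,
\begin{equation}\label{eq:mono}
\ip{\tilde x}{f_0(x)-f_0(x^\star)-\tilde\nu}\le-\varepsilon\|\tilde u\|^2-\ip{\tilde z}{\mu\tilde z}\le-\sigma\|\tilde x\|_M^2 .
\end{equation}
Since $\ip{\tilde x}{jM\tilde x}=0$, the left-hand side is the derivative of $\frac12\|\tilde x\|_M^2$ along solutions.
\end{proof}

\begin{corollary}\label{cor:lossless}
Consider \eqref{eq:RL} with $R=0$ and $c_k=p_k>0$, and take $g=h=0$. There is at most one operating point. If it exists, then it defines a globally exponentially stable locked equilibrium for all gains that satisfy \eqref{eq:mass} and
\begin{equation}\label{eq:damping}
|\omega-\omega_0|<K_{Ik}/K_{Pk},\qquad K_{Ik}<r_kK_{Pk}^2\qquad(k=1,\dots,N).
\end{equation}
\end{corollary}

\begin{proof}
Here $\ip{w}{Hw}=0$ for all $w$. For two operating points with amplitudes $r_k$ and $r'_k$, this gives $0=\ip{\tilde u}{\tilde v}=\frac12\sum_kp_k(r_k+r_k')|\tilde u_k|^2$, so they coincide. Since $\alpha_k\le a_k$, \eqref{eq:damping} implies \eqref{eq:lock}. Then \eqref{eq:margin} holds with $\varepsilon=\min_k\lambda_k$, and Theorem~\ref{thm:RL} applies.
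\end{proof}

Global synchronization therefore extends up to the solvability limit of the load flow. The second inequality in \eqref{eq:damping} says that the damping ratio of $s^2+r_kK_{Pk}s+r_kK_{Ik}$ exceeds $1/2$. The constant in \eqref{eq:mass} cannot be increased. Indeed, for $N=1$ and $\omega=\omega_0$, the linearization of either \eqref{eq:srf} or \eqref{eq:soft} has characteristic polynomial
\[
(1-K_PLp)s^2+(rK_P-K_ILp)s+rK_I,
\]
which has a positive root if $K_PLp>1$.

\begin{remark}\label{rem:srf}
On the network of Corollary~\ref{cor:lossless}, $\ip{\tilde u}{\tilde v}$ is the derivative of $\frac12\ip{\tilde u}{Lp\tilde u}$. Take unmodified SRF-PLLs satisfying \eqref{eq:mass}, and let $\Hc_k$ be as in Proposition~\ref{prop:identity}. Then $\sum_kp_k\Hc_k-\frac12\ip{\tilde u}{Lp\tilde u}$ is positive definite and nonincreasing as long as $|\psi_k|\le\pi$ and $v_{dk}\ge2a_k-r_k$ for all $k$. This function accounts exactly for the integrators, the line dynamics and the cosine-type coupling.
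\end{remark}

\section{Weak grids}\label{sec:weak}
We now verify \eqref{eq:margin} for lossy networks and arbitrary power factors. We call the plant \emph{reciprocal} if $H=Zc$ with $Z=Z^\top$. This holds for any $RLC$ network when the current loops have no steady-state error at $\omega$; then $Z$ is the impedance matrix. The multi-infeed SCR, computed with the actual current set-points, is
\[
\mathrm{SCR}:=\frac{E}{\max_k\sum_l|Z_{kl}|\,p_l},\qquad E:=\min_k|v_k^0| .
\]
For one converter this is the ratio of the short-circuit current to the injected current.

We call the plant \emph{uniform} if $v_k^0=E$ for all $k$ and $H=e^{j\varphi}Xp$, where $X$ is real, symmetric, positive semidefinite and entrywise nonnegative, and the $c_k$ have a common argument. Again with no steady-state current error, this describes any connected network of lines with a common $R/X$ ratio and no shunts, fed by one source, whose converters have a common power factor angle. The matrix $X$ is then a principal submatrix of the inverse of a grounded Laplacian, and $\varphi$ is the line angle plus $\arg c_k$. A uniform plant is reciprocal.

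We use the Schur test in the following form. If $J$ is symmetric and entrywise nonnegative and $\pi_k>0$, then
\begin{equation}\label{eq:schur}
\sum_{k,l}p_kJ_{kl}p_l|w_k||w_l|\le\sum_kp_k|w_k|^2\,\frac{1}{\pi_k}\sum_lJ_{kl}p_l\pi_l,
\end{equation}
because $2|w_k||w_l|\le|w_k|^2\pi_l/\pi_k+|w_l|^2\pi_k/\pi_l$. Taking $J_{kl}=|Z_{kl}|$ and $\pi_k=1$ bounds the norm of the self-adjoint matrix $Jp$, which dominates $H$ entrywise. So $\|H\|\le E/\mathrm{SCR}$ for a reciprocal plant.

\begin{theorem}\label{thm:scr}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold and let $\mathrm{SCR}\ge1/\rho$, with $\rho>0$. Suppose that either
\begin{enumerate}
\item[(a)] the plant is uniform and $\rho<1$; set $\gamma:=1-\rho$ and $g_k:=0$; or
\item[(b)] the plant is reciprocal and $\rho<1/2$; set $\gamma:=1-2\rho$ and $g_k:=E/2$.
\end{enumerate}
Take $h_k=0$ and gains such that, for all $k$,
\begin{equation}\label{eq:tuning}
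K_{Pk}\,d\le\frac\gamma6,\qquad K_{Ik}<\frac{\gamma E}{2}K_{Pk}^2,\qquad|\omega-\omega_0|\le\frac{K_{Ik}}{2K_{Pk}} .
\end{equation}
Then a locked equilibrium exists and the conclusions of Theorem~\ref{thm:main} hold for it.

For the model \eqref{eq:RL}, $d\le E\rho/\omega$. If in addition all $c_k>0$, the first inequality in \eqref{eq:tuning} can be replaced by $EK_{Pk}<\omega/\rho$.
\end{theorem}

\begin{proof}
We first find an operating point that satisfies \eqref{eq:lock}, and \eqref{eq:margin} with $\varepsilon=\gamma E/4$. By \eqref{eq:tuning},
\[
|b_k|\le a_k/2,\qquad\tfrac{\sqrt3}{2}a_k\le\alpha_k\le a_k<\gamma E/2 .
\]
For $u\in\D^N$, the voltage $v=v^0+Hu$ satisfies $|v_k|\ge E(1-\rho)$. So $T(u):=(v_k/|v_k|)_k$ is a continuous map of $\D^N$ into itself. It has a fixed point, and every fixed point is an operating point with $r_k\ge E(1-\rho)$. In both cases $r_k-g_k\ge\gamma E/2$, which gives \eqref{eq:lock}.

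In case (b), $\lambda_k\ge E/2$ and $\|H\|\le E\rho$, so \eqref{eq:margin} holds even with $\varepsilon=\gamma E/2$.

In case (a), $\ip{w}{Hw}=\cos\varphi\,\ip{w}{Xpw}$. If $\cos\varphi<0$, this is nonpositive and $\lambda_k\ge\gamma E/4$, as required. Otherwise, by conjugating \eqref{eq:loadflow} if necessary, we may assume that $\varphi\in[0,\pi/2]$. Let $\beta:=\arcsin(\rho\sin\varphi)\le\varphi$. If $u_l=e^{j\theta_l}$ with all $\theta_l\in[0,\beta]$, then $\varphi+\theta_l\in[0,\pi]$ and $\varphi+\theta_l-\beta\in[0,\varphi]$. Therefore $\re v_k>0$, $\im v_k\ge0$ and
\[
\im(v_ke^{-j\beta})=-E\sin\beta+\sum_lX_{kl}p_l\sin(\varphi+\theta_l-\beta)\le-E\sin\beta+E\rho\sin\varphi=0 .
\]
So $T$ maps the box of angles $[0,\beta]^N$ into itself, and we choose a fixed point in this box. Put $s_k:=\cos\varphi\sum_lX_{kl}p_l\le E\rho\cos\varphi$. Then
\begin{equation}\label{eq:rlower}
r_k\ge\re(v_k^\star e^{-j\beta})\ge E\cos\beta+s_k .
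\end{equation}
By \eqref{eq:schur}, $\ip{w}{Hw}\le\sum_kp_ks_k|w_k|^2$. Moreover,
\[
r_k-2s_k\ge E(\cos\beta-\rho\cos\varphi)=\frac{E(1-\rho^2)}{\cos\beta+\rho\cos\varphi}\ge E(1-\rho).
\]
Hence $\lambda_k-s_k=\frac12(r_k-2s_k-\alpha_k)\ge\gamma E/4$, which proves \eqref{eq:margin}.

It remains to check \eqref{eq:gain}. In both cases $\ell\le E\rho+\max_kg_k+\gamma E/4\le E$. Also $\chi=\max_k2a_k^2/\alpha_k\le2\gamma E/\sqrt3$ and $\vartheta\le\gamma/5$. Thus
\[
\ell\vartheta+\tfrac12\chi\vartheta^2\le\gamma E\Big(\frac15+\frac1{25\sqrt3}\Big)<\frac{\gamma E}{4}.
\]
Finally, for \eqref{eq:RL} we have $\omega|L_{kl}|\le|Z_{kl}|$, so $d=\|Lc\|\le E\rho/\omega$ by \eqref{eq:schur}. If $c=p$ and $EK_{Pk}<\omega/\rho$, then \eqref{eq:mass} holds and Theorem~\ref{thm:RL} applies.
\end{proof}

The threshold in (a) is sharp for any PLL: one converter at unity power factor on an inductive line has $r^2=E^2(1-\mathrm{SCR}^{-2})$, so there is no operating point if $\mathrm{SCR}\le1$. We do not claim that the threshold in (b) is sharp.

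The tuning \eqref{eq:tuning} uses only $E$ and bounds on $\mathrm{SCR}$, $d$ and $|\omega-\omega_0|$. If each converter also knows its operating voltage approximately, the SCR condition can be replaced by the classical $90^\circ$ angle limit.

\begin{proposition}\label{prop:90}
Consider an operating point of a uniform plant. If $\cos\varphi\le0$, then \eqref{eq:lock} implies \eqref{eq:margin} for some $\varepsilon>0$. If $\cos\varphi>0$, suppose that the angles of the source and of $v_1^\star,\dots,v_N^\star$ lie in an arc of length $\delta<\pi/2$. Then $r_k\ge E\cos\delta$, and both \eqref{eq:lock} and \eqref{eq:margin} hold whenever, for all $k$,
\begin{equation}\label{eq:window}
h_k=0,\qquad|\omega-\omega_0|<\kappa_k,\qquad\big|g_k-(r_k-E\cos\delta)\big|<E\cos\delta-a_k .
\end{equation}
In either case the locked equilibrium is globally asymptotically stable if \eqref{eq:gain} holds.
\end{proposition}

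\begin{proof}
If $\cos\varphi\le0$, then $\ip{w}{Hw}\le0$, while $\lambda_k>0$. Otherwise assume $\varphi\in[0,\pi/2)$, by conjugation. Let $\bar\theta\in[0,\delta]$ be the upper end of the arc, $u_l^\star=e^{j\theta_l}$, and $\pi_l:=\cos(\bar\theta-\theta_l)\in(0,1]$. Then
\[
r_k\pi_k=E\cos\bar\theta+\sum_lX_{kl}p_l\cos\big(\varphi-(\bar\theta-\theta_l)\big)\ge E\cos\delta+\cos\varphi\sum_lX_{kl}p_l\pi_l .
\]
This gives $r_k\ge E\cos\delta$ and, by \eqref{eq:schur}, $\ip{w}{Hw}\le\sum_kp_k(r_k-E\cos\delta)|w_k|^2$. Since $0<\alpha_k\le a_k$, the upper bound on $g_k$ in \eqref{eq:window} gives \eqref{eq:lock}. The lower bound gives $\lambda_k>r_k-E\cos\delta$, hence \eqref{eq:margin}. Now apply Theorem~\ref{thm:main}.
\end{proof}

During a deep voltage sag the load flow may have no solution. With leakage, the converters still remain synchronous.

\begin{corollary}\label{cor:sag}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, suppose that all $h_k>0$, that \eqref{eq:margin} holds with $g$ in place of $\lambda$, and that \eqref{eq:gain} holds with $\chi=\max_ka_k^2/h_k$. Then, for every $v^0\in\C^N$, all solutions converge exponentially to one sinusoidal steady state at the grid frequency. This state is locked whenever an operating point satisfying \eqref{eq:lock} exists. If $\omega=\omega_0$, then in every case $v_k^\star$ is a positive multiple of $u_k^\star$.
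\end{corollary}

\begin{proof}
An equilibrium exists, and it has $\lambda_k\ge g_k$ and $\mu_k\ge h_k$. By Theorem~\ref{thm:main} it attracts all solutions, so it is the only one. If $b=0$, \eqref{eq:loop} gives $z_k^\star=a_ku_k^\star/(h_k+|m_k^\star|)$ and $v_k^\star=(g_k+|n_k^\star|)u_k^\star+a_kz_k^\star$.
\end{proof}

Thus, at nominal frequency, a converter that cannot deliver its full current reduces the magnitude of its reference and keeps the prescribed power factor angle. The condition on $g$ holds for any plant if $g_k>\|H\|$.

\section{Robustness to frequency variations}\label{sec:rocof}
We return to the setting of Theorem~\ref{thm:RL}. Replace the source term in \eqref{eq:RL} by $e^{j\theta(t)}(v^0+v^1(t))$. The frequency $\omega(t):=\dot\theta(t)$ is Lipschitz, takes values in a compact interval $\Omega$, and satisfies $|\dot\omega|\le\eta_{\max}$. The bounded measurable signal $v^1$ represents, for instance, source unbalance or harmonics. Signals are expressed in the frame with angle $\theta(t)$.

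\begin{proposition}\label{prop:rocof}
Suppose that, for each constant $\omega\in\Omega$ and $v^1=0$, the hypotheses of Theorem~\ref{thm:RL} hold at an equilibrium $x^\star(\omega)$, with rate at least $\sigma>0$ in \eqref{eq:rate}. Let $D:=(2\sum_kp_k\tau_k)^{1/2}$ and $\tilde x(t):=x(t)-x^\star(\omega(t))$. Then, from every initial condition and for every $\eta_{\max}$,
\[
\|\tilde x(t)\|_M\le e^{-\sigma t}\|\tilde x(0)\|_M+\frac{D\,\eta_{\max}}{\sigma^2}+\frac{\bar v}{\sigma},\qquad\bar v:=\sup_t\ip{v^1(t)}{(\tau-Lp)^{-1}v^1(t)}^{1/2}.
\]
\end{proposition}

\begin{proof}
The closed loop is \eqref{eq:f0} with $\omega=\omega(t)$ and with $(v^1,0)$ added to the right-hand side. The proof of Lemma~\ref{lem:basic}(i) applies unchanged. Note that $f_0$ and $M$ do not depend on $\omega$, and that $\|x\|_M\le D$ on $\D^{2N}$.

Apply \eqref{eq:mono} to $x^\star=x^\star(\omega)$ and $x=x^\star(\omega')$. Since $f_0(x)-\nu=j\omega'Mx$ and $f_0(x^\star)-\nu^\star=j\omega Mx^\star$, we get
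\[
\sigma\|x-x^\star\|_M^2\le(\omega-\omega')\ip{x-x^\star}{jMx}\le D\,|\omega-\omega'|\,\|x-x^\star\|_M .
\]
Hence $t\mapsto x^\star(\omega(t))$ is Lipschitz with constant $D\eta_{\max}/\sigma$. Applying \eqref{eq:mono} again, now along a solution, gives
\[
\frac12\frac{d}{dt}\|\tilde x\|_M^2\le-\sigma\|\tilde x\|_M^2+\Big(\frac{D\eta_{\max}}{\sigma}+\bar v\Big)\|\tilde x\|_M,
\]
and the claim follows by comparison.
\end{proof}

\section{Tuning examples}\label{sec:example}
The following values come from evaluating the conditions above; no simulation is involved. Voltages are in per unit with $E=1$, and $\omega_0=100\pi$~rad/s. The plant is uniform and of the form \eqref{eq:RL}, with any size and topology. We take $g=h=0$.

First let the lines be inductive and let the converters generate at unity power factor. Take $K_P=200$ and $K_I=10^3$, numerical values used in~\cite{source}. Then $a=0.025$ and $\kappa=5$~rad/s. If $\mathrm{SCR}\ge1.001$, then \eqref{eq:rlower} gives $r_k>0.044>a$, and $K_P\|Lp\|\le200/\omega<1$. By Corollary~\ref{cor:lossless}, the converters lock from every initial condition for every $|\omega-\omega_0|<5$~rad/s.

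Next allow any common $R/X$ ratio and any common power factor, with $\mathrm{SCR}\ge1.5$. Then $\gamma=1/3$ and $d\le2/(3\omega)$. The gains $K_P=25$ and $K_I=100$ satisfy \eqref{eq:tuning} for $|\omega-\omega_0|\le2$~rad/s, so Theorem~\ref{thm:scr}(a) applies.

\section{Conclusions}\label{sec:conclusions}
The SRF-PLL with a soft integrator limit is the boundary motion of a passive linear system constrained to two discs. Using the interior of the discs makes it incrementally passive, which a circle-valued PLL of locally bounded speed cannot be. For converters with constant current set-points on a linear network, and under the stated bounds on gains and frequency offset, this yields global synchronization. The result reaches the solvability limit of the load flow for inductive networks with ideal current loops at unity power factor, and the sharp limit $\mathrm{SCR}>1$ for uniform networks. Outer power and voltage loops, current controllers that are nonlinear in the stationary frame, and the interaction with grid-forming units are not covered and remain to be studied.

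\end{document}
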